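# A Sharp Degree Threshold for Local Sampling of 1-2-Edge Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1-2-edge cover of a graph is a set of edges that meets every vertex once or twice. Bezáková and Rummler announced that their rapid mixing result for edge covers extends to these objects on certain graphs of arbitrary degree. We determine which degree bounds permit such an extension. For every fixed $\delta\ge2$ we construct simple graphs with degrees in $[\delta,2\delta]$ on which the Glauber dynamics is ergodic but needs exponential time to mix. The same holds for every chain that changes only a sufficiently small constant fraction of the edges per step. In contrast, if all degrees are at least two and adjacent degrees differ by a factor of at most $r<2$, then the Glauber dynamics mixes in $m^{O(1)}n^{O(1/(2-r))}$ steps, where $n$ and $m$ count the vertices and edges. If parallel edges are allowed, this exponent has the optimal order as $r\to2$.

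## 1 Introduction

A 1-2-edge cover of a graph is a set of edges in which every vertex has degree one or two. We study the Markov chain that samples these sets by adding or removing one edge at a time. Our aim is to find out how uneven the degrees of the graph may be before this chain, and every other local chain, fails.

The question comes from Bezáková and Rummler [3]. They proved rapid mixing of the Glauber dynamics for ordinary edge covers in graphs of maximum degree three. They also announced an extension to 1-2-edge covers on unspecified classes of graphs with arbitrary degrees, and deferred it to a later version, which we have not found.

For ordinary edge covers, the degree bound is no obstacle. Lin, Liu, and Lu [16] gave a deterministic approximation scheme for all graphs. Markov chain algorithms are due to Bubley and Dyer [4] and to Huang, Lu, and Zhang [11], and Chen and Gu [6] proved $O(n\log n)$ mixing for bounded degrees.

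Less is known about 1-2-edge covers. The mixing results for log-concave vertex constraints [5,6] require the empty edge set to be feasible, or, after complementation, the full edge set. Here neither is feasible in general. On 3-regular graphs our constraint is "not all equal," and McQuillan [17] gave an fpras using a chain that visits infeasible states. Li [15] proved polynomial mixing on boxes of the hexagonal lattice, for strips or under a spatial mixing condition, using a chain that can also flip faces. Degree intervals have been studied when the host graph is complete [2,9]. None of these works locates a threshold in terms of the degrees of the host graph.

There is an evident obstruction when one degree is twice another. In the complete bipartite graph $K_{2\delta,\delta}$ no edge of a cover can be added or removed, so the chain cannot move. This alone says little, since larger moves might repair the problem. We show that the same ratio produces ergodic instances on which even moves of linear size do not help. We also show that no smaller ratio causes superpolynomial mixing. Our lower bounds concern local chains rather than computational hardness: the constraint can be encoded by perfect matchings, for which approximation schemes exist [13,18].

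Several ingredients are borrowed. Linking complete bipartite graphs with one edge deleted is a device of Abért, Csikvári, Frenkel, and Kun [1, Construction 5.1], who used it to make an edge of a perfect matching exponentially unlikely. Lower bounds against all local chains go back to Dyer, Frieze, and Jerrum [8]. Our upper bound uses the encoding method [12] and the pairings of [3,7]. Short alternating paths control defects in [14], alternating random walks with erased loops appear in [10], and paths are flipped from their far end in [15]. The main difficulty is that some alternating cycles cannot be flipped one edge at a time. We unlock them with short random paths, and we charge those paths to the congestion at a cost that depends on the ratio of the degrees rather than on their size.

Let $\tau(\varepsilon)$ denote the mixing time. Our main results are:

**Theorem 1.** *For every integer $\delta\ge2$ there are arbitrarily large connected simple bipartite graphs, with $n$ vertices and all degrees in $[\delta,2\delta]$, with the following properties. The Glauber dynamics on 1-2-edge covers is ergodic. Every Markov chain on these covers that has uniform stationary distribution and changes fewer than $n/(64\delta^2)$ edges per step satisfies*
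$$\tau(1/4)\ \ge\ \tfrac14\,\delta^{\,n/(16\delta)}.$$

**Theorem 2.** *Let $G$ be a loopless multigraph with $n$ vertices, $m$ edges, and minimum degree at least two. Suppose that the degrees of adjacent vertices differ by a factor of at most $r<2$. Then $G$ has a 1-2-edge cover, the Glauber dynamics is ergodic, and*
$$\tau(\varepsilon)\ \le\ m^{O(1)}\,n^{O(1/(2-r))}\log(2/\varepsilon),$$
*where the implied constants are absolute.*

**Theorem 3.** *For all integers $s\ge1$ and $\delta\ge5s$ there are arbitrarily large loopless multigraphs, with $n$ vertices and all degrees in $[\delta,2\delta-s]$, on which the Glauber dynamics is ergodic and*
$$\tau(1/4)\ \ge\ n^{\delta/(14s)}.$$

Thus, for fixed $2\le\delta\le\Delta$, the Glauber dynamics mixes in polynomial time on all simple graphs with degrees in $[\delta,\Delta]$ **if and only if $\Delta<2\delta$**. In particular, among graphs of minimum degree at least two, the degree bound three of [3] is valid for 1-2-edge covers and cannot be raised to four.

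For multigraphs with degrees in $[\delta,2\delta-s]$, where $\delta\ge5s$, Theorems 2 and 3 show that the worst-case mixing time is $n^{\Theta(\delta/s)}$ for large $n$. Theorem 3 uses parallel edges. We leave open whether the exponent must also diverge for simple graphs.

## 2 Preliminaries

**Problem definition.** Throughout, $G=(V_G,E_G)$ is a loopless multigraph with $n$ vertices, $m$ edges, and degrees $d(v)\ge2$. Hence $m\ge n$. We assume that $d(u)\le r\,d(v)$ whenever $u$ and $v$ are adjacent, where $1\le r\le2$.

For $X\subseteq E_G$, let $d_X(v)$ be the degree of $v$ in $X$. We call $X$ a **cover** if $d_X(v)\in\{1,2\}$ for all $v$, and we write $\Omega$ for the set of covers. To **flip** an edge set $P$ is to replace $X$ by the symmetric difference $X\oplus P$. We also use the **degree distance**
$$\|X-Y\|=\sum_v|d_X(v)-d_Y(v)|.$$

**Markov chain Monte Carlo.** All our chains have the uniform stationary distribution $\pi$ on $\Omega$. The mixing time $\tau(\varepsilon)$ is the first time at which the chain, from every initial state, is within total variation distance $\varepsilon$ of $\pi$.

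For upper bounds we use Sinclair's theorem [19]. Consider a reversible chain with transition probabilities $p_{Z,Z'}$ and $p_{Z,Z}\ge1/2$. For all $I,F\in\Omega$, let $\gamma_{I,F}$ be a random path of transitions from $I$ to $F$ of length at most $\ell$. The **congestion** of this flow is
$$\rho=\max_{Z\ne Z':\,p_{Z,Z'}>0}\ \frac{\ell}{\pi(Z)p_{Z,Z'}}\sum_{I,F}\pi(I)\pi(F)\Pr[\gamma_{I,F}\text{ uses }(Z,Z')].$$
Then $\tau(\varepsilon)\le\rho\,(\ln|\Omega|+\ln\varepsilon^{-1})$.

For lower bounds we use the standard bottleneck argument.

**Lemma 1.** *Let $S_1,S_2,B$ be nonempty sets that partition $\Omega$. If a chain has no transition between $S_1$ and $S_2$, then $\tau(1/4)\ge\min(|S_1|,|S_2|)/(4|B|)$.*

*Proof.* Start the chain uniformly on the smaller set $S$ of $S_1,S_2$. The transition matrix is doubly stochastic, so at all times every state has probability at most $1/|S|$. To leave $S$ the chain must visit $B$. Hence it has left $S$ by time $t$ with probability at most $t|B|/|S|$. Since $\pi(S)\le1/2$, this probability is at least $1/4$ at time $\tau(1/4)$. □

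## 3 Results

We first describe how the chain moves. We then prove Theorems 1 and 3, and finally Theorem 2.

### 3.1 A Markov Chain on 1-2-Edge Covers

From a cover $X$, the **Glauber dynamics** proceeds as follows.

1. With probability $1/2$, stay at $X$.
2. Otherwise, pick a uniformly random edge $e$.
3. Move to $X\oplus\{e\}$ if this is a cover, and stay at $X$ if it is not.

The chain is symmetric and aperiodic.

**Release paths and locked cycles.** Fix any $X\subseteq E_G$. A vertex $v$ is **low** if $d_X(v)\le1$, and **high** otherwise. The **exits** of a low vertex are its edges outside $X$. The exits of a high vertex are its edges in $X$. Every vertex has an exit.

An edge is **free** if it is an exit of both its ends. The ends of a free edge are both low or both high. An exit that is not free leads from a low vertex to a high one, or from a high vertex to a low one.

A **release path from $v_0$** is a simple path $v_0,\dots,v_k$, with $k\ge1$ and edges $e_1,\dots,e_k$, such that each $e_i$ is an exit of $v_{i-1}$ and $e_k$ is the only free edge among them.

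A **locked cycle** is a cycle, possibly of length two, that can be oriented so that every edge is a non-free exit of its tail. Its vertices are alternately low and high, and its edges are alternately in and out of $X$. Flipping it changes no degree.

**Lemma 2.** *Flipping a release path changes only the degrees of its two ends, each by $+1$ if it is low and by $-1$ if it is high. If $X$ is a cover, then flipping $e_k,\dots,e_1$ in this order visits only covers, all within degree distance two of $X$.*

*Proof.* For $0<i<k$, the edge $e_{i+1}$ is an exit of $v_i$ and $e_i$ is not. So exactly one of the two lies in $X$. At each end of the path we flip an exit. This proves the first claim. The second follows because every nonempty final segment of a release path is a release path. □

**Lemma 3.** *Let $X\ne X'$ be covers. Then $X\oplus X'$ contains a release path or a locked cycle of $X$. If $d_X(v)\ne d_{X'}(v)$, then it contains a release path from $v$ or a locked cycle.*

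*Proof.* Put $D=X\oplus X'$. Suppose that a vertex $u$ has an edge in $D$ that is not an exit of $u$. If $u$ is low, this is its only edge in $X$, so $X'$ covers $u$ by an edge outside $X$. If $u$ is high, this edge lies in $X'\setminus X$, so one of the two $X$-edges at $u$ is missing from $X'$. In both cases $u$ has an exit in $D$. Thus every vertex incident with $D$ has an exit in $D$.

Start at such a vertex, taking $v$ if it is given, and follow exits in $D$. Stop on reaching a vertex incident with a free edge of $D$, or on repeating a vertex. In the first case, append the free edge. Its other end was not visited earlier, or we would have stopped there. So we obtain a release path. In the second case we have closed a locked cycle. □

**Lemma 4.** *Let $X$ be a cover, $C$ a locked cycle, and $P$ a release path from a vertex of $C$. The chain can move from $X$ to $X\oplus C$ in at most $3n$ steps, flipping only edges of $C\cup P$ and staying within degree distance six of $X$.*

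*Proof.* If the last vertex of $P$ lies on $C$, let $Q$ be the last edge of $P$. Otherwise, let $Q$ be the final segment of $P$ that starts at its last vertex on $C$. In both cases $Q$ is a release path with no edge in $C$. At least one end of $Q$ lies on $C$, and if both do, then they are both low or both high.

Flip $Q$ by Lemma 2, obtaining a cover $Y$. This changes the degree of some, but not all, vertices of $C$. Hence two consecutive vertices of $C$ are now both low or both high, and $C$ is not locked in $Y$. Also, $Y\oplus C$ is a cover with the same degrees as $Y$.

Apply Lemma 3 repeatedly to the current state and $Y\oplus C$. Their difference is initially $C$ and later a proper subset of $C$, so we always obtain a release path, which we flip. Whenever some vertex has the wrong degree, we start the path at such a vertex. The degree distance from $Y$ is then at most two between paths and at most four during them.

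Having reached $Y\oplus C$, undo the flips of $Q$ in reverse order. This repeats the degree sequences of the first phase, so it visits only covers. Each of the three phases takes at most $n$ steps. □

**Routes.** Suppose that in every cover there is a release path from every vertex. We can then connect any two covers $X,X'$ by a **route**, which consists of rounds.

In each round, apply Lemma 3 to the current state and $X'$. Start at a vertex of wrong degree if there is one, and break all ties by a fixed rule. If the result is a release path, flip it by Lemma 2. If it is a locked cycle, take an **auxiliary** release path from one of its vertices and flip the cycle by Lemma 4.

Each round shrinks the symmetric difference with $X'$. So there are at most $m$ rounds, of at most $3n$ steps each. A round does not increase the degree distance to $X'$, except possibly from zero to two. Therefore every state $Z$ on the route satisfies
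$$\|Z-X'\|\le\max(2,\|X-X'\|)+6.\tag{1}$$

**Existence of release paths.** Give each exit of a vertex $u$ the probability $1/(\text{number of exits of }u)$. The next lemma is where the ratio two enters.

**Lemma 5.** *For every $X\subseteq E_G$, the non-free exits leading into a given low vertex have total probability at most $1/2$. At most $d(v)-2$ non-free exits lead into a high vertex $v$, and each has probability at most $r/(d(v)-2)$. Their total is thus at most $r$.*

*Proof.* A non-free exit into a low vertex is that vertex's only edge in $X$. It comes from a high vertex, which has at least two exits.

A non-free exit into a high vertex $v$ lies outside $X$ and comes from a low vertex $u$. Its probability is at most $1/(d(u)-1)$. Since $r\le2$, we have $d(v)-2\le r\,d(u)-2\le r(d(u)-1)$. □

**Lemma 6.** *Suppose that $G$ is connected and is not a bipartite graph with one side exactly twice as large as the other. Then in every cover there is a release path from every vertex, and the Glauber dynamics is ergodic.*

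*Proof.* Suppose that there is no release path from $v$ in a cover $X$. Then no vertex reachable from $v$ by following exits is incident with a free edge. Let $V_{\rm lo}$ and $V_{\rm hi}$ be the sets of low and high reachable vertices.

The $X$-edges at $V_{\rm hi}$ lead to $2|V_{\rm hi}|$ distinct vertices of $V_{\rm lo}$. On the other hand, every vertex of $V_{\rm lo}$ sends total probability one to $V_{\rm hi}$. Lemma 5 therefore gives $|V_{\rm lo}|\le2|V_{\rm hi}|$.

So equality holds in both counts. In the first, this means that all $X$-edges at $V_{\rm lo}$ go to $V_{\rm hi}$. In the second, it means that all edges outside $X$ at $V_{\rm hi}$ come from $V_{\rm lo}$. Thus $(V_{\rm lo},V_{\rm hi})$ is a bipartition of a component of $G$, with $|V_{\rm lo}|=2|V_{\rm hi}|$. This contradicts the assumption. Routes now give irreducibility. □

### 3.2 Exponential Mixing at Ratio Two

We prove Theorem 1. Our graphs consist of a **head** and a long **tail**. The head has two families of configurations that are far apart. To pass between them it must use an edge to the tail, and doing so removes almost all of the tail's freedom.

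Each graph below is connected, simple, and bipartite, with degrees in $[\delta,2\delta]$ and sides of sizes $2h-1$ and $h$ for some $h$. Ergodicity therefore follows from Lemma 6. Let $N\ge2$ be arbitrary.

**The construction for $\delta\ge3$.** In $K_{2\delta,\delta}$, call the $2\delta$ vertices of degree $\delta$ **small** and the other $\delta$ vertices **big**. A **block** is this graph with one edge $xy$ deleted. The small vertex $x$ is its **outlet**, and the big vertex $y$ is its **inlet**.

There are $T=(2\delta)!/2^\delta$ ways to assign the small vertices of $K_{2\delta,\delta}$ to the big ones, two to each. A fraction $1/\delta$ of them use $xy$. Consequently a block has:

- $(\delta-1)T/\delta$ **closed** configurations, in which all small vertices have degree one and all big vertices have degree two;
- $T/\delta$ **open** configurations, which have the same degrees except that $x$ has degree zero and $y$ has degree one.

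For the head, take $N$ blocks in cyclic order, and join the outlet of each to the inlet of the next by a **ring link**. In the first block, delete one more edge $x'y'$, where $x'\ne x$ is small and $y'\ne y$ is big. This block still has a closed configuration, since we can assign $x$ to $y'$ and $x'$ to $y$. It still has an open one, since we can assign both $x$ and $x'$ to $y$ and then omit $xy$.

For the tail, take $M=16\delta N$ blocks in a row, and join the outlet of each to the inlet of the next. Join $x'$ to the first inlet by an edge $e^*$. Join the last outlet to a vertex on the $\delta$-vertex side of a copy of $K_{2\delta-1,\delta}$, called the **reservoir**. Let $T_0\ge1$ be the number of covers of the reservoir alone.

All degrees are $\delta$, $2\delta-1$, or $2\delta$, and
$$n=3\delta(N+M+1)-1\le4\delta M=64\delta^2N.$$

**The two families.** Consider a cover that avoids $e^*$. The head has twice as many small vertices as big ones, so its small vertices all have degree one and its big vertices all have degree two. Comparing the degree sums on the two sides of a block shows that its two ring links are both present or both absent.

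Let $S_1$ be the set of these covers that contain all ring links, and $S_2$ the set of those that contain none. A member of $S_1$ and a member of $S_2$ differ in at least $N$ edges.

Make all head blocks open, or make them all closed. Make all tail blocks closed, and cover the reservoir on its own. This shows that
$$|S_1|,\ |S_2|\ \ge\ \bigl((\delta-1)T/\delta\bigr)^M\,T_0.$$

**The bottleneck.** Let $B$ be the set of covers that contain $e^*$. In such a cover, the big vertices of the first tail block can accept only $2\delta-1$ edges from inside the block. All of these are needed by the small vertices other than the outlet. So the block is open, and its outlet uses the edge to the next block.

By induction, every tail block is open. The same count in the reservoir shows that its internal edges form one of its $T_0$ covers. Finally, each of the $2\delta N$ small vertices of the head chooses one or two of its $\delta$ edges, in at most $\delta^2$ ways. Hence
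$$|B|\le\delta^{4\delta N}(T/\delta)^M\,T_0.$$
Since $\delta-1\ge\sqrt\delta$,
$$\frac{\min(|S_1|,|S_2|)}{|B|}\ \ge\ \delta^{M/2-4\delta N}=\delta^{M/4}\ \ge\ \delta^{n/(16\delta)}.$$
The set $B$ is nonempty because the Glauber dynamics is ergodic. A chain that changes fewer than $n/(64\delta^2)\le N$ edges per step has no transition between $S_1$ and $S_2$. Lemma 1 completes this case.

**The construction for $\delta=2$.** Here a block has equally many open and closed configurations, so we need a different tail. Put $M=8N$ and form a multigraph as follows.

- The tail is a path $u_0,\dots,u_M$ with every edge doubled.
- The head is a path $c_1,\dots,c_N$ with every edge doubled, together with the three single edges $c_Nc_1$, $c_Nu_M$, and $u_Mc_1$.

Let $G$ be obtained by subdividing every edge once. Its degrees are two and four, and $n=27N+2\le28N$. A cover of $G$ points each edge of the multigraph to one or both of its ends, so that every original vertex receives one or two edges.

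The $N+1$ vertices $u_M,c_1,\dots,c_N$ must receive all $2N+1$ head edges. So at most one tail edge points to $u_M$. Let $B$ be the set of covers in which none does. In such a cover both last tail edges point to $u_{M-1}$, and by induction every tail edge points only towards $u_0$. Therefore $|B|\le3^{2N+1}\le2^{4N}$.

Outside $B$, every head edge points to exactly one end, and every $c_i$ receives exactly two edges. It follows that the number of edges pointing from $c_i$ to $c_{i+1}$ is the same for all $i<N$. Let $S_1$ consist of the covers outside $B$ in which this number is two, and let $S_2$ consist of the other covers outside $B$. Members of $S_1$ and $S_2$ differ in at least $2(N-1)\ge N\ge n/256$ edges of $G$.

Point all doubled head edges forward, and point the single edges as $c_N\to c_1$ and $c_N\to u_M\to c_1$. This is a head configuration for $S_1$, and its reversal is one for $S_2$. Each has at least $2^M$ extensions, obtained by pointing the two edges of every tail pair in opposite directions. Hence
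$$\min(|S_1|,|S_2|)/|B|\ge2^{4N}\ge2^{n/32}.$$
As before, $B\ne\emptyset$ by ergodicity, and Lemma 1 finishes the proof of Theorem 1. □

### 3.3 The Exponent Below Ratio Two

We prove Theorem 3. Below ratio two, the degree constraints make our tail widen as it gets longer. We build one that widens slowly, while losing a constant factor of its freedom at each level.

**The construction.** Put $b=\lfloor\delta/5\rfloor$ and $a=\delta-b$. Then $b\ge s$, $a\ge4b$, and $b\ge\delta/9$. An **arm** has levels $0,\dots,N-1$. Level $i$ contains $n_i$ **parents**, where
$$n_0=1,\qquad n_{i+1}=\Bigl\lceil\frac{2b\,n_i}{2b-s}\Bigr\rceil .$$
Each parent has two private **children** and is joined to each by $a$ parallel edges. Each child also has $b$ **forward edges**.

For $i<N-1$, distribute the $2bn_i$ forward edges of level $i$ among the parents of level $i+1$, at most $2b-s$ to each. For each child in the last level, send its forward edges to a private vertex $t$, and join $t$ by $\delta$ parallel edges to another private vertex $t'$.

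The graph $G$ consists of $\delta$ identical arms and a vertex $z$. This vertex is joined to the level-zero parent of each arm by one **root edge**. All degrees lie in $[\delta,2\delta-s]$. By Theorem 2, covers exist and the chain is ergodic.

Since $2b-s\ge b$, we have $n_{i+1}+b/s\le(1+s/b)(n_i+b/s)$. Thus
$$n\le c_\delta\,e^{Ns/b}\tag{2}$$
for a constant $c_\delta$ that depends only on $\delta$.

**Using a root edge is expensive.** Consider the sets of edges of one arm, including its root edge, that give every vertex of the arm degree one or two. Let $A_1$ count those that contain the root edge, and $A_0$ those that do not. We claim that
$$A_1\le2^{-N}A_0.\tag{3}$$

Take a set $X$ counted by $A_1$. The level-zero parent $h_0$ uses the root edge, so it has at most one $X$-edge to its children. Choose a child $l_0$ with no $X$-edge to $h_0$, and a forward edge $f_0\in X$ at $l_0$. This edge ends at a parent $h_1$, to which the same argument applies. Continuing, with ties broken by a fixed rule, we obtain a **record** $(l_0,f_0,\dots,l_{N-1},f_{N-1})$.

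Delete the root edge and all the $f_i$. For every $i$, add one of the $a$ edges between $h_i$ and $l_i$. All parents and children keep their degrees. The last endpoint $t$ loses an edge, but it is still covered by an edge to $t'$. So each of the $a^N$ choices gives a set counted by $A_0$.

The resulting set and the record determine both $X$ and the choices, since the added edge is the only present edge between $h_i$ and $l_i$. There are at most $(2b)^N$ records. Hence $A_1a^N\le A_0(2b)^N$, which gives (3).

**The bottleneck.** Let $B$ consist of the covers with two root edges. Among the other covers, let $S_1$ consist of those that use the first root edge, and $S_2$ of the rest. No single flip leads from $S_1$ to $S_2$. We have $A_1>0$, since $G$ has a cover, and
$$|S_2|\ge|S_1|=A_1A_0^{\delta-1},\qquad |B|=\binom\delta2A_1^2A_0^{\delta-2}.$$
Lemma 1, (3), and (2) give
$$\tau(1/4)\ \ge\ \frac{2^N}{2\delta^2}\ \ge\ \frac1{2\delta^2}\Bigl(\frac n{c_\delta}\Bigr)^{(b/s)\ln2}.$$
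Because $(b/s)\ln2\ge\delta\ln2/(9s)>\delta/(14s)$, Theorem 3 follows for all sufficiently large $N$. □

### 3.4 Canonical Flow Below Ratio Two

From now on $r<2$. We first construct a flow through sets that are almost covers, and then repair it. Put
$$L=2\Bigl\lceil\frac{2\ln(2n)}{2-r}\Bigr\rceil .$$

Give an edge $e=uv$ the weight $w(e)=(d(u)d(v))^{-1/2}$, and write $w(S)=\prod_{e\in S}w(e)$. For every edge $e$ at $u$,
$$\frac1m\le w(e)\le1,\qquad \frac1{\sqrt2\,d(u)}\le w(e)\le\frac{\sqrt2}{d(u)}.\tag{4}$$

**Random release paths.** The next lemma provides short release paths, none of which is too likely.

**Lemma 7.** *For every $X\subseteq E_G$ and every vertex $v$, there is a distribution on release paths from $v$ with at most $L$ edges under which each path $P$ has probability at most $m\,12^Lw(P\setminus X)$.*

*Proof.* Walk from $v$ along uniformly random exits, and stop at the first vertex incident with a free edge. Let $q_t(u)$ be the probability that the walk makes at least $t$ steps and is at $u$ after step $t$. The walk alternates between low and high vertices, so Lemma 5 gives
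$$\max_u q_{t+2}(u)\le\frac r2\,\max_uq_t(u).$$
Hence it makes $L$ or more steps with probability at most $n(r/2)^{L/2}\le1/2$.

Condition on stopping in fewer than $L$ steps, erase loops chronologically, and append a fixed free edge at the last vertex. The other end of this edge was never visited, so the result is a release path.

To produce a given $P$, the walk must traverse the non-final edges of $P$ in order. There are at most $2^L$ choices for the times at which it does so. A non-final edge $e\notin X$ is an exit of a low vertex $u$. By (4), it is chosen with probability at most $1/(d(u)-1)\le3w(e)$.

The conditioning costs a factor of two. Including the weight of the final edge costs a factor of at most $m$. So $P$ has probability at most $2\cdot2^L3^Lm\,w(P\setminus X)\le m\,12^Lw(P\setminus X)$. □

**Repairing defects.** The **defect** of $X$ is $\sum_v\operatorname{dist}(d_X(v),\{1,2\})$. By Lemma 2, flipping a release path from a vertex whose degree is outside $\{1,2\}$ reduces the defect. Therefore $\Omega\ne\emptyset$. Lemma 7 also guarantees that routes exist, so the chain is ergodic. From now on, the auxiliary paths of routes are drawn from Lemma 7.

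Let $\Omega'$ be the family of edge sets with defect at most two. For $W\in\Omega'$, define a random **repair** $R(W)\in\Omega$ as follows. While some vertex has degree outside $\{1,2\}$, draw a release path from the first such vertex by Lemma 7, and flip it. At most two paths are used, so $\|R(W)-W\|\le4$. If $W\in\Omega$, then $R(W)=W$.

**Pairings.** Let $I,F\in\Omega$ and $D=I\oplus F$. At each vertex, the numbers of edges of $I\setminus F$ and of $F\setminus I$ are at most two and differ by at most one. Pair edges of the first kind with edges of the second kind so that at most one edge remains unpaired. There are two ways to do this if $d_D(v)\ge3$, and one way otherwise.

Choose the pairings uniformly and independently at all vertices. The resulting **pairing** $\psi$ decomposes $D$ into open and closed alternating trails. Order the trails, and choose a first edge and a direction for each, by a rule that depends only on $D$ and $\psi$. An open trail starts at one of its ends. Flipping the edges one by one gives a sequence
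$$I=W_0,\ W_1,\ \dots,\ W_{|D|}=F.$$

**Lemma 8.** *Every $W_j$ lies in $\Omega'$. For any two sets $W,W'$ that differ in one edge,*
$$\sum_{I,F}\Pr_\psi[(W,W')\text{ is a step of the sequence from }I\text{ to }F]\le9n^2|\Omega'|.$$

*Proof.* Call a pair **split** if exactly one of its edges has been flipped. At any time there are at most two split pairs: one at the front of the current trail and, if that trail is closed, one at its start.

Flipping both edges of a pair does not affect the degree at its vertex. Flipping the unpaired edge at $v$ exchanges the degrees $d_I(v)$ and $d_F(v)$. A split pair contributes $\pm1$. It follows that both the current set $W$ and its **encoding** $\overline W=W\oplus D$ have defect at most two.

The data $W,W',\overline W,\psi$ determine $I$ and $F$. Indeed, $D=W\oplus\overline W$, and the flipped edges are exactly those that precede the edge $W\oplus W'$ in the order given by $\psi$.

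Now fix $W,W',\overline W$, and let $k$ be the number of vertices with $d_D(v)\ge3$. There are at most $n^2$ ways to choose two vertices that contain all split pairs. Each of these two vertices has at most three possible pairings, since it has at most four edges in $D$ and at most one is unpaired.

At any other vertex, every pair consists of one edge of $W$ and one edge of $\overline W$. This leaves at most two possibilities if $d_D(v)\ge3$, and at most one otherwise. So there are at most $9n^22^k$ possible pairings, and each has probability $2^{-k}$. Summing over $\overline W\in\Omega'$ proves the lemma. □

**Definition of the flow.** Given $I$ and $F$, draw $\psi$ and repair all the sets $W_j$ independently. Join each $R(W_j)$ to $R(W_{j+1})$ by a route. Concatenate these routes and erase any cycles. The result is the random path $\gamma_{I,F}$. It uses only transitions of the Glauber dynamics and has length at most $\ell=3nm^2$.

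### 3.5 Analyzing the Congestion

Many repairs and routes can pass through the same cover. We show that the probabilities in Lemma 7 compensate for their number.

**Lemma 9.** *For every cover $Z$,*
$$\sum_{(P_0,\dots,P_5)}w\bigl((P_0\cup\dots\cup P_5)\setminus Z\bigr)\le(n\,15^L)^6,$$
*where each $P_j$ ranges over the simple paths with at most $L$ edges, including the empty path.*

*Proof.* List the paths in order. Describe each by its first vertex and then by its successive edges. At any vertex, the next edge is of one of three types:

- It lies in $Z$. There are at most two such edges.
- It lies on an earlier path. There are at most ten such edges.
- It is a new edge outside $Z$. By (4), these have total weight at most $\sqrt2$.

Only edges of the third type contribute a factor to the summand, and each contributes once. Thus each path multiplies the sum by at most $n\sum_{k\le L}14^k\le n\,15^L$. □

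For $W,W'\in\Omega'$ with $|W\oplus W'|\le1$, let $\sigma(W,W')$ be the random route between independent repairs $R(W)$ and $R(W')$.

**Lemma 10.** *There is a number $\Lambda=m^{O(1)}2^{O(L)}$ such that, for every cover $Z$,*
$$\sum_{W,W'}\Pr[\sigma(W,W')\text{ visits }Z]\le\Lambda.$$
*Moreover, $|\Omega'|\le\Lambda|\Omega|$.*

*Proof.* Fix $i\in\{0,\dots,m\}$ and consider visits during round $i$. Round zero stands for the initial state $R(W)$. Record the following six paths, using the empty path for any that is not needed:

- $P_0=W\oplus W'$;
- $P_1,P_2$, the paths used to repair $W$;
- $P_3,P_4$, the paths used to repair $W'$;
- $P_5$, the auxiliary path of round $i$.

Let $U$ be their union.

*The probability of a tuple.* For $j\ge1$, the path $P_j$ is drawn in a set $Y_j$ that agrees with $W$ outside $P_0\cup\dots\cup P_{j-1}$. This includes $j=5$, because the auxiliary paths of earlier rounds have been restored. Hence each edge of $U\setminus(W\cup P_0)$ lies in $P_j\setminus Y_j$ for the first path $P_j$ that contains it.

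All weights lie in $[1/m,1]$. By Lemma 7, for given $W$ and $W'$, any particular tuple therefore has probability at most
$$m\,(m\,12^L)^5\,w(U\setminus W).\tag{5}$$

*Changing the reference set.* Suppose that $Z$ is visited in round $i$. Then $W\oplus Z\subseteq U$. Also $\|R(W)-R(W')\|\le10$ and $\|R(W')-W\|\le6$, so (1) gives $\|Z-W\|\le22$. Consequently,
$$\frac{w(U\setminus W)}{w(U\setminus Z)}=\frac{w(Z)}{w(W)}=\prod_v d(v)^{(d_W(v)-d_Z(v))/2}\le m^{11}.\tag{6}$$

*Summation.* Given $Z$ and the tuple, there are at most $2^{|U|}\le2^{6L}$ possibilities for $W$, and $P_0$ then determines $W'$. Combine (5), (6), and Lemma 9, and sum over $i$. The sum in the statement is at most
$$\Lambda:=(m+1)\cdot2^{6L}\cdot m(m\,12^L)^5\cdot m^{11}\cdot(n\,15^L)^6=m^{O(1)}2^{O(L)}.$$

Finally, the terms with $W'=W$ show that $\sum_{W\in\Omega'}\Pr[R(W)=Z]\le\Lambda$. Summing over $Z\in\Omega$ gives $|\Omega'|\le\Lambda|\Omega|$. □

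**Bounding the congestion.** By Lemmas 8 and 10, every cover $Z$ satisfies
$$\sum_{I\ne F}\Pr[\gamma_{I,F}\text{ visits }Z]\le9n^2|\Omega'|\,\Lambda\le9n^2\Lambda^2|\Omega|.$$
Every transition between distinct covers has probability $1/(2m)$. Therefore
$$\rho\le\frac{2m\,\ell}{|\Omega|}\cdot9n^2\Lambda^2|\Omega|=54\,n^3m^3\Lambda^2.$$
Since $2^{O(L)}=n^{O(1/(2-r))}$ and $\ln|\Omega|\le m$, Sinclair's bound yields
$$\tau(\varepsilon)\le m^{O(1)}n^{O(1/(2-r))}\log(2/\varepsilon).$$
This proves Theorem 2. □
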